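# Basins of Attraction of Deadlock in Multi-Robot Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control barrier functions (CBFs) keep robots from colliding, but the robots may stall short of their goals. For double-integrator robots running decentralized CBF based quadratic programs, Grover, Liu and Sycara showed that the two-robot deadlock set has measure zero and asked for the basin of attraction of deadlock. We study whether the basin also has measure zero. We assume that the goals are pairwise farther apart than the safety distance, and we count only solutions along which the programs are feasible and the feedback is locally Lipschitz. For their deadlock set, on which all contact multipliers are positive, the answer is yes for two robots and for three robots with non-collinear goals. We then show that this improvement cannot extend to all teams: for 27 identical robots and suitable goals, a state of the same set attracts an open set of initial conditions. If multipliers may vanish, four robots with unequal acceleration limits suffice, and five suffice with goals arbitrarily far apart. Our key observation is that two robots pushing on each other nearly conserve a momentum, and that this obstruction disappears when every contact is pushed from one side only.

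**Keywords:** Collision Avoidance, Control Barrier Functions, Deadlock

## 1 Introduction

CBFs are a standard way to add collision avoidance to a multirobot controller [2,3]. Each robot solves a quadratic program (QP) that alters its nominal control as little as safety allows. The price is *deadlock*, in which robots come to rest away from their goals.

Grover, Liu and Sycara [1] described the deadlock set $\mathcal D_{system}$ of this controller through KKT multipliers and worked out its geometry for two and three robots. For two robots they showed that it has measure zero, and gave this as the reason that random perturbations can help. They left its basin of attraction as an open problem. It is the basin that decides whether a randomly initialized team can deadlock, and linearization does not reveal it because the controller is singular at contact. We address three questions:

1. Can the measure-zero property be extended from the deadlock set to its basin?
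2. If so, can it be extended to teams of every size?
3. What kind of deadlock attracts an open set of states?

Section 3 reviews the controller and fixes our assumptions. Section 4 gives a finite criterion for a deadlock to attract an open set. Section 5 answers the first question affirmatively for two robots, for three with non-collinear goals, and for rings of any size. Section 6 meets the criterion with four and five unequal robots, using deadlocks in which some multipliers vanish. Section 7 meets it with 27 identical robots inside $\mathcal D_{system}$, which answers the second question negatively. The two longer proofs are in the appendix.

## 2 Prior Work

Two lines of work are relevant: the design of the controller, and the stability of the equilibria that CBFs create.

### 2.1 Prior Work on Avoidance Control

The braking-distance barrier used here comes from [2,3]. Wang, Ames and Egerstedt [4] split each pairwise constraint in proportion to the robots' acceleration limits, and [1] adopts this split. These works establish safety while the QPs are feasible.

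### 2.2 Prior Work on the Stability of Deadlock

The sequels [5,6] to [1] prove convergence to deadlock from symmetric initial conditions, with single integrators in [6]. Such initial conditions form a null set. Jankovic and Santillo [7] observe gridlock in Monte Carlo trials with double integrators and a different barrier. Jankovic, Santillo and Wang [8] relate it to the stability of equilibria in a two-agent intersection model. Undesired equilibria of QPs with smooth barriers, including stable ones, are analyzed in [9,10,11].

We know of no earlier result that decides whether deadlock has a basin of positive measure under the controller of [1]. Our directed contact graphs resemble the persistent formations of [12], where each distance is maintained by one of its two agents. The cone argument in Appendix B is the standard one for center-stable manifolds [13].

## 3 Avoidance Control with CBFs: Review

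Robot $i$ has position $p_i\in\mathbb R^2$, dynamics $\dot p_i=v_i$, $\dot v_i=u_i$, acceleration limit $\alpha_i>0$ and goal $g_i$. Its nominal control is $\hat u_i=-k_p(p_i-g_i)-k_vv_i$, with $k_p,k_v>0$. The safety distance is $D_s>0$. **We always require $|g_i-g_j|>D_s$ for $i\ne j$**, since otherwise the task itself is blocked.

For a pair $(i,j)$, dropping subscripts, put
$$r=|p_j-p_i|,\quad n=\frac{p_j-p_i}{r},\quad d=r-D_s,\quad A=\alpha_i+\alpha_j,\quad s=\sqrt{2Ad},\quad \psi=\frac{|v_j-v_i|^2-\dot d^2}{r}.$$
Then $\ddot d=n\cdot(u_j-u_i)+\psi$ and $\dot s=A\dot d/s$. The barrier and the constraint bound of [1], the latter divided by $r$, are
$$h=s+\dot d,\qquad \beta=h^3+\dot s+\psi. \tag{1}$$
Robot $i$ applies the solution of
$$\min_{u_i}|u_i-\hat u_i|^2\quad\text{subject to}\quad n_{ij}\cdot u_i\le\frac{\alpha_i}{A_{ij}}\beta_{ij}\ \ (j\ne i),\qquad |u_i|_\infty\le\alpha_i. \tag{2}$$
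A constraint *binds* if it holds with equality. Two robots are in *contact* if $d=0$. As in [1], $\beta=0$ for a contact at rest.

**Definition 1.** A *system deadlock* is a state with $v=0$ and all $d_{ij}\ge0$ in which every robot satisfies
$$0\ne g_i-p_i=\sum_{j\text{ in contact with }i}\mu_{ij}n_{ij},\qquad \mu_{ij}\ge0 .$$
It belongs to $\mathcal D_{system}$ if the $\mu_{ij}$ can all be chosen positive.

These are the KKT descriptions of [1], with the multipliers rescaled.

**Definition 2.** Let $\Omega$ be the set of states with all $d_{ij},h_{ij}>0$ near which the QPs are feasible and the feedback is Lipschitz. The *basin* of a set $X$ consists of the initial states whose solution stays in $\Omega$ for all $t\ge0$ and converges to a point of $X$.

## 4 Analysis of $N$ Robot Deadlock

### 4.1 Pair Momentum

Define the momentum of a pair by $m=n\cdot(v_i/\alpha_i+v_j/\alpha_j)$.

**Lemma 1.** Every solution satisfies $\dot h\ge-h^3$. If the constraint of $i$ with $j$ binds, then the constraint of $j$ with $i$ reads
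$$n\cdot(u_i/\alpha_i+u_j/\alpha_j)\ge0. \tag{3}$$
If both bind, then $\dot h=-h^3$ and $\dot m=\dot n\cdot(v_i/\alpha_i+v_j/\alpha_j)=O(|v|^2)$.

*Proof.* By (1), $\dot h+h^3=\beta-n_{ij}\cdot u_i-n_{ji}\cdot u_j$, which is the sum of the two slacks in (2). The constraint of $j$ is $-n\cdot u_j/\alpha_j\le\beta/A$, and $\beta/A=n\cdot u_i/\alpha_i$ when that of $i$ binds. This gives (3), with equality when both bind. ∎

Thus a pair that pushes from both sides cannot brake along its axis. A pair that pushes from one side can brake, but only in one direction.

Let $J$ be rotation by $90^\circ$. For a robot $a$ that pushes on just one robot $j$, write $n_a=n_{aj}$ and define
$$\sigma_a=Jn_a\cdot(p_a-g_a),\qquad w_a=Jn_a\cdot v_a,\qquad\text{so that}\quad Jn_a\cdot\hat u_a=-k_p\sigma_a-k_vw_a.$$
In deadlock, $g_a=p_a+\lambda_aD_sn_a$ for some $\lambda_a>0$.

### 4.2 One-Way Deadlock

**Definition 3.** A system deadlock at positions $p^*$ is *one-way* if each contact can be given one direction so that

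- each robot has either one outgoing edge, or two with independent directions, and
- $g_i-p_i^*$ is a strictly positive combination of the outgoing directions of $i$.

A robot with one outgoing edge is a *slider*.

For $x=(x_1,\dots,x_N)\in\mathbb R^{2N}$, an edge $e=(i\to j)$, and a slider $a$ pushing on $b$, define at $p^*$
$$\nu_e(x)=n_e\cdot x_i,\qquad \tau_a(x)=Jn_a\cdot x_a,$$
$$(Rx)_e=n_e\cdot(x_j-x_i),\qquad(\Sigma x)_a=Jn_a\cdot\big((1-\lambda_a)x_a+\lambda_ax_b\big).$$
The pair $(\nu,\tau)$ is a coordinate system on $\mathbb R^{2N}$. The maps $R$ and $\Sigma$ are the Jacobians of $d$ and $\sigma$. Write
$$R=(T-I)\nu+G\tau .$$
The entry $T_{ee'}$ vanishes unless $e'$ leaves the head of $e$. It equals $n_e\cdot n_{e'}$ if that head is a slider. Otherwise it is determined by $n_e=\sum_{e'}T_{ee'}n_{e'}$.

We impose three conditions.

**(F)** The matrix $|T|$ of absolute values has spectral radius below 1.

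Under (F), $(R,\tau)$ is invertible, so we can write $\Sigma=K\tau+WR$.

**(S)** For each eigenvalue $\kappa$ of $K$, the roots of $z^2+k_vz+k_p\kappa$ have negative real part.

Condition (S) holds for all gains if the eigenvalues are real and positive. Under (F) and (S), $(R,\Sigma)$ is invertible, so a unique $q$ satisfies $(Rq)_e=1/A_e$ and $\Sigma q=0$.

**(P)** For every edge $e=(i\to j)$, we have $\alpha_j\,n_e\cdot q_i+\alpha_i\,n_e\cdot q_j>0$.

**Theorem 1 (Open Basin).** If a one-way deadlock satisfies (F), (S) and (P), then its basin contains a nonempty open set. The solutions starting in this set satisfy $p-p^*=O(1/t)$ and $2t^3u\to q$.

The proof is in Appendix A. Conditions (F) and (S) damp the fast motion of the gaps and the slow motion of the sliders. Condition (P) makes (3) strict along the approach, so that no pair pushes from both sides.

The conditions are open, and $p^*$ is a nondegenerate solution of $(d,\sigma)=0$. Hence a deadlock with an open basin persists under small changes of the goals, gains and acceleration limits.

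**Lemma 2.** Suppose that (F) holds and there are exactly three sliders. Let $\sum_a\gamma_an_a=0$ and $\sum_a\gamma_an_a\cdot p_a^*\ne0$, with sums over the sliders. Then the eigenvalues of $K$ are $1$, $1$ and
$$\sum_a\gamma_a\,n_a\cdot g_a\Big/\sum_a\gamma_a\,n_a\cdot p_a^*.$$

*Proof.* The kernel of $R$ has dimension three, so it consists of the rigid motions, and $\Sigma=K\tau$ on it. Translations satisfy $\Sigma=\tau$ and are annihilated by $\sum\gamma_a\tau_a$. The rotation $x_i=Jp_i^*$ has $\tau_a(x)=n_a\cdot p_a^*$ and $(\Sigma x)_a=n_a\cdot g_a$. ∎

## 5 Two- and Three-Robot Deadlock

We first strengthen the measure-zero statement of [1]. Call a robot with exactly one contact an *end*.

**Proposition 1.** Let $X$ be the set of states in $\mathcal D_{system}$ such that

- each robot has at most two contacts, never in opposite directions, and
- either some end has $\lambda_a>1$, or every end has $\lambda_a<1$.

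Then the basin of $X$ has Lebesgue measure zero.

The proof is in Appendix B.

**Theorem 2 (Null Basin).** If $N=2$, or if $N=3$ and the goals are not collinear, then the basin of $\mathcal D_{system}$ has measure zero. For every $N$, the same holds for the states of $\mathcal D_{system}$ in which each robot has exactly two contacts, in non-opposite directions.

*Proof.* The last class has no ends, so it lies in $X$.

For $N=2$ we have $|g_1-g_2|=D_s|1-\lambda_1-\lambda_2|>D_s$. Hence $\lambda_1+\lambda_2>2$, and some $\lambda_a>1$.

For $N=3$ the contact graph is a triangle or a path, say $1,2,3$. A straight path would make the goals collinear. If $\lambda_1=1$, then $g_1=p_2$, and $|g_3-g_1|>D_s$ forces $\lambda_3>2$. The case $\lambda_3=1$ is symmetric. So $\mathcal D_{system}\subseteq X$. ∎

The theorem covers the equilateral deadlock of [1] and the regular ring with antipodal goals. In both, every robot is wedged between two others. Nevertheless almost no solution converges to them, because the cluster cannot shed its momentum.

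**Remark 1.** Theorem 1 never applies when $N\le3$. The only one-way deadlock is then a directed triangle. Two goals with $\lambda_a\le1$ would lie in this triangle, whose diameter is $D_s$. So at least two $\lambda_a$ exceed 1, and Lemma 2 gives the negative eigenvalue $1-\frac23\sum\lambda_a$.

## 6 Four- and Five-Robot Deadlock

The conditions of Theorem 1 are unchanged when all lengths are scaled, so we take $D_s=1$. Let $e_1,e_2,e_3$ be the unit vectors at angles $0^\circ,120^\circ,240^\circ$. We record a vector $x$ as $[e_1\cdot x,\ e_2\cdot x,\ e_3\cdot x]$. Note that $\sqrt3Je_k=e_{k+1}-e_{k+2}$, with indices modulo 3. Place the robots at
$$p_1^*=0,\quad p_2^*=e_1,\quad p_3^*=-e_3,\quad p_4^*=-e_2,\quad p_5^*=e_1-e_2,$$
and direct all their contacts as follows.

| edge | 1→2 | 2→3 | 3→1 | 1→4 | 4→2 | 4→5 | 5→2 |
|---|---|---|---|---|---|---|---|
| direction | $e_1$ | $e_2$ | $e_3$ | $-e_2$ | $-e_3$ | $e_1$ | $e_2$ |
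| weight $\pi$ | 11 | 20 | 35 | 23 | 11 | 11 | 21 |
| $\lvert T\rvert\pi$ | 10 | 17.5 | 34 | 22 | 10 | 10.5 | 20 |

Since $|T|\pi<\pi$, condition (F) holds. If robot 5 is removed, the only change in the first five columns is that 22 becomes 5.5, so (F) still holds.

**Theorem 3 (Four Robots).** Let $\alpha=(15,1,49,5)$. For all $D_s,k_p,k_v>0$ there are goals for which a system deadlock has a basin with nonempty interior.

*Proof.* Use robots 1 to 4, so that the sliders are $2,3,4$. Put $g_1=2(e_1-e_2)$ and
$$(\lambda_2,\lambda_3,\lambda_4)=(1+5\epsilon,\ 1-2\epsilon,\ \epsilon)$$
for small $\epsilon>0$. Then
$$|g_2-g_3|^2=1+\epsilon+19\epsilon^2,\qquad |g_3-g_4|^2=1+\epsilon+\epsilon^2 .$$
The other distances between goals tend to limits of at least $\sqrt3$. So the goals are admissible and the deadlock is one-way.

Lemma 2 with $\gamma_2=0$ and $\gamma_3=\gamma_4=1$ gives the eigenvalue $1-\frac23(\lambda_3+\lambda_4)=(1+2\epsilon)/3$. This proves (S).

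By continuity it suffices to check (P) at $\epsilon=0$. There, $14400\,q$ has the components
$$[-34,-34,68],\quad[866,26,-892],\quad[-157,314,-157],\quad[-754,-754,1508].$$
Indeed, $R$ maps this vector to $(900,288,225,720,2400)=(14400/A_e)_e$. Also $q_3\parallel e_2$ and $q_1,q_4\parallel e_3$, which says that $\Sigma q=0$.

On the edges 2→3 and 1→4, both terms of (P) are positive. On 1→2, 3→1 and 4→2, the scaled sums are
$$-34+15\cdot866,\qquad -15\cdot157+49\cdot68=977,\qquad -1508+5\cdot892=2952 .$$
All are positive, so Theorem 1 applies. ∎

We may add distant robots that start near their goals with small velocities, since their constraints never bind. Hence **for every $N\ge4$, convergence to the goals can fail on an open set of initial states**.

In Theorem 3 some goals are barely more than $D_s$ apart. With one more robot this feature disappears.

**Theorem 4 (Distant Goals).** Let $\alpha=(1,41,29,29,139)$. For all $D_s,k_p,k_v,L>0$ there are goals, pairwise more than $L$ apart, for which a system deadlock has a basin with nonempty interior.

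*Proof.* The sliders are now $2,3,5$. Let $x$ have the components
$$[-71,-70,141],\quad[2929,230,-3159],\quad[2029,2030,-4059],$$
$$[5629,-4270,-1359],\quad[6379,-470,-5909].$$
Then $Rx=(3000,1800,4200,4200,1800,750,700)=(126000/A_e)_e$.

The vector $x$ satisfies the inequalities in (P). A negative term occurs only on 1→2, 3→1 and 5→2, where the sums are
$$-41\cdot71+2929=18,\qquad-4059+29\cdot141=30,\qquad-41\cdot470+139\cdot230=12700.$$
Put $x_i'=x_i+(\epsilon/\sqrt3)Jp_i^*$. Then $Rx'=Rx$, and the inequalities persist for small $\epsilon>0$.

For a slider $a$ pushing on $b$, the pair $\sqrt3(Jn_a\cdot x_a',\,Jn_a\cdot x_b')$ is

- $(-6088-\epsilon/2,\ -6088+\epsilon/2)$ for $a=2$,
- $(-1-\epsilon,\ -1)$ for $a=3$,
- $(-12288-3\epsilon/2,\ -6088-\epsilon/2)$ for $a=5$.

Therefore $\Sigma x'=0$ if we choose
$$\lambda_2=\frac{6088}{\epsilon}+\frac12,\qquad\lambda_3=\frac1\epsilon+1,\qquad\lambda_5=\frac{12288+3\epsilon/2}{6200+\epsilon}<2 .$$
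Lemma 2 with $\gamma_2=-\gamma_5=1$ and $\gamma_3=0$ gives the eigenvalue $1+\lambda_2-\lambda_5>0$. So (S) holds, $q=x'/126000$, and (P) holds.

Finally put $g_1=p_1^*+(e_1-e_2)/\epsilon$ and $g_4=p_4^*+(e_1-e_3)/\epsilon$. As $\epsilon\to0$, the goal $g_5$ stays bounded and the other four go to infinity in different directions. Theorem 1 completes the proof. ∎

## 7 Deadlock of Identical Robots

The deadlocks above use unequal limits and lie outside $\mathcal D_{system}$. Neither feature is necessary.

**Theorem 5 (Identical Robots).** Let 27 robots have a common acceleration limit. For all $D_s,k_p,k_v>0$ there are goals for which a state of $\mathcal D_{system}$ has a basin with nonempty interior.

*Proof.* **Construction.** Take $D_s=5$, $n_\pm=(4,\pm3)/5$ and $c=n_+\cdot n_-=7/25$. Robots $1,2,3,4$ form the rhombus $(-4,0),(0,3),(0,-3),(4,0)$, with edges 1→2, 1→3, 2→4 and 3→4. Robots $5,\dots,17$ stand at
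$$(8,-3),(12,0),(12,5),(12,10),(8,13),(4,16),(0,19),$$
$$(-4,16),(-8,13),(-12,10),(-12,5),(-12,0),(-8,-3),$$
with edges $4\to5\to\dots\to17\to1$. Nine further robots each push on one of these.

| position | pushes on | position | pushes on | position | pushes on |
|---|---|---|---|---|---|
| $(0,8)$ | 2 | $(8,-8)$ | 5 | $(0,24)$ | 11 |
| $(0,-8)$ | 3 | $(16,-3)$ | 6 | $(-16,13)$ | 14 |
| $(5.4,4.8)$ | 4 | $(17,10)$ | 8 | $(-17,0)$ | 16 |

The last robot stands near $(-12,-6)$ and pushes on 17 in the direction $n_\delta=\cos\delta\,n_++\sin\delta\,Jn_+$, where $\delta>0$ is small.

The coordinates show that all other pairs are more than 5 apart. Every robot except 1 is a slider. Whenever a slider $b$ pushes on a slider $j$, we have $n_b\cdot n_j\ge c$.

**Condition (F).** Each row of $T$ has exactly one nonzero entry, and it lies in $(0,1]$. For the edge 17→1 this is because it is parallel to 1→2. The only cycle of nonzero entries runs through robots $1,2,4,\dots,17$, and its product is below 1. So (F) holds.

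**Condition (S).** For now let $\lambda_{17}=\lambda\in(0,1)$ and let all other $\lambda_b$ be zero. Suppose that $(Rx)_e=\rho$ on every edge and that $\tau_b(x)=0$ for $b\ne17$. Writing $x_4=Yn_-$, we obtain successively
$$x_2=(Y-\rho)n_-,\qquad x_3=(cY-\rho)n_+,\qquad x_1=cYn_+-\rho(n_++n_-).$$
Since $Jn_+\cdot n_-=-24/25$, it follows that
$$Jn_+\cdot x_1=\tfrac{24}{25}\rho,\quad\text{independently of }Y. \tag{4}$$
With $\rho=0$, this shows that the diagonal entry of $K$ for robot 17 is $1-\lambda$. The other rows of $K$ are rows of the identity. So the eigenvalues are $1$ and $1-\lambda$, and (S) holds.

**Condition (P).** Scale $q$ so that $(Rq)_e=1$. Then (P) reads $2\nu_e(q)+1>0$. By (4) and $\Sigma q=0$,
$$q_{17}=(cY-2-c)\,n_+-\Theta Jn_+,\qquad\Theta=\frac{24}{25}\,\frac{\lambda}{1-\lambda}.$$
Along an edge $b\to j$ with $j\ne1,17$, we have $\nu_e(q)=(n_e\cdot n_j)(n_j\cdot q_j)-1$. Following the path backward from 17 to 4 gives, as $\lambda\to1$,
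$$Y=\Pi\left(c^2Y+\tfrac{24}{25}\Theta\right)+O(1),$$
where $\Pi\in(0,1]$ is a fixed product of cosines. Hence $Y/\Theta$ has a positive limit.

By the formulas above, $\nu_e(q)/\Theta$ then has a positive limit on every edge other than that of the last robot. The same is true on that edge if $\tan\delta<c\lim Y/\Theta$. Fix such a $\delta$, and then fix $\lambda$ so close to 1 that (P) holds.

**Goals.** For each slider $b\ne17$ pushing on $j$, now set $\lambda_b=\epsilon\lambda_j$. For small $\epsilon>0$, conditions (S) and (P) persist, and
$$n_b\cdot(g_j-g_b)=D_s(1-\lambda_b+\lambda_j\,n_b\cdot n_j)>D_s .$$
The goal $g_{17}=p_1^*-(1-\lambda)D_sn_+$ is more than $D_s$ from $p_2^*$ and $p_3^*$, as projection on $n_\pm$ shows. Put $g_1$ far out on the positive horizontal axis. The remaining pairs of goals are close to pairs of robots that are not in contact, provided $\lambda$ was taken close enough to 1. So for small $\epsilon$ the goals are admissible, and Theorem 1 applies.

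**Membership in $\mathcal D_{system}$.** The ten added robots have one contact each. Robots $7,9,10,12,13,15$ have two opposite contacts along their goal direction. Every other slider has contacts on both sides of its goal direction. The goal direction of robot 1 lies strictly between $n_+$ and $n_-$. In each case $g_i-p_i^*$ is in the relative interior of the cone of contact directions, so all multipliers can be chosen positive. ∎

The rhombus acts as a sensor that responds to the widths of the gaps but not to the circulation of the loop. Robot 17 amplifies this response into a circulation, and the circulation keeps every contact one-sided.

## 8 Conclusions

We showed that the measure-zero result of [1] extends to the basin of $\mathcal D_{system}$ for two robots and for three with non-collinear goals, and that it does not extend to all teams. Among all system deadlocks, open basins occur already for four robots, and for five with arbitrarily distant goals.

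Several questions remain. We did not determine the basin of three-robot deadlocks with a vanishing multiplier, so four is proved minimal only for our criterion. Our open sets are small and consist of slowly moving states, and we claim neither Lyapunov stability nor attraction of teams that start at rest. Finally, we do not know whether identical robots with widely separated goals can have an open basin.

## Appendix

### A Proof of Theorem 1

Write $R(p)$ and $\Sigma(p)$ for the Jacobians of $d$ and $\sigma$ at $p$. Since $(R,\Sigma)$ is invertible, $(d,\sigma)$ are coordinates near $p^*$.

Define a candidate feedback $u$ by
$$y_e:=n_e\cdot u_i=\frac{\alpha_i}{A_e}\beta_e\quad(e=i\to j),\qquad f_a:=Jn_a\cdot u_a=-k_p\sigma_a-k_vw_a .$$
It is smooth near $p^*$ wherever all $d_e>0$. We analyze its solutions first and show at the end that it solves (2). Put $\chi=\dot\sigma=\Sigma(p)v$ and
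$$\tilde y=2t^3y-\nu(q),\qquad\tilde f=2t^3f-\tau(q),\qquad\tilde\chi=2t^3\chi+\frac{k_v}{k_p}\tau(q),\qquad\eta=\tilde y-(I-T)^{-1}G\tilde f .$$

By (F), there are positive weights $\pi$ with $|T|\pi<\pi$. Let $\|\eta\|=\max_e|\eta_e|/\pi_e$. By (S), the system $\dot\chi=Kf$, $\dot f=-k_p\chi-k_vf$ contracts some inner-product norm, which we also write $\|\cdot\|$. Let $\mathcal B(t)$ be the open set of states with
$$|p-p^*|<t^{-1/2},\quad|v|<t^{-3/2},\quad|s_e^{-2}-2t|<1,\quad\|\eta\|<t^{-1/3},\quad\|(\tilde\chi,\tilde f)\|<t^{-1/4}.$$
Below, $t\ge t_0$ with $t_0$ large, and all estimates are uniform on the closure of $\mathcal B(t)$.

**Step 1: sizes.** We have $u,\beta,\chi,\psi=O(t^{-3})$ and $s,h=O(t^{-1/2})$. By (1),
$$\dot d=\frac sA(\beta-h^3-\psi)=O(t^{-2}).$$
Since $(\dot d,\chi)$ determines $v$, we get $v=O(t^{-2})$. Then $\sigma=-(f+k_vw)/k_p=O(t^{-2})$ and $d=O(1/t)$, so $p-p^*=O(1/t)$. Thus the first two bounds of $\mathcal B(t)$ are never reached.

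**Step 2: $\mathcal B(t_0)$ is nonempty.** Prescribe $s_e=(2t_0)^{-1/2}$ and $\eta=\tilde\chi=\tilde f=0$, which fixes $\beta,f,\chi$. On the convex set $|p-p^*|\le t_0^{-1/2}$, $|v|\le t_0^{-3/2}$, define $(p,v)\mapsto(p',v')$ by
$$d(p')=\frac{s^2}{2A},\qquad\sigma(p')=-\frac{f+k_vw(p,v)}{k_p},$$
$$R(p)v'=\frac sA\Big(\beta-(s+R(p)v)^3-\psi(p,v)\Big),\qquad\Sigma(p)v'=\chi,$$
where products are taken edge by edge. This map is continuous, with $p'-p^*=O(1/t_0)$ and $v'=O(t_0^{-2})$. Brouwer's theorem gives a fixed point, which is a state with the prescribed values.

Hence the states of $\mathcal B(t_0)$ with $|s_e^{-2}-2t_0|<1/2$ form a nonempty open set. We start from this set at time $t_0$.

**Step 3: solutions stay in $\mathcal B(t)$.** By Step 1, $h=s+O(t^{-2})$, $\psi=O(t^{-4})$ and $\dot\psi=O(t^{-5})$. So both $\dot s$ and $\dot h$ equal $-s^3+O(t^{-3})$. Therefore $\frac d{dt}s^{-2}=2+O(t^{-3/2})$, and the third bound is never reached.

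Differentiating (1) and using $s\ddot s=A\ddot d-\dot s^2$ gives
$$s\dot\beta=A\ddot d-\dot s^2+3sh^2\dot h+s\dot\psi=A(Ru)_e-4s^6+O(t^{-4}).$$
Here $4s^6=A(Rq)_e/(2t^3)+O(t^{-4})$.

Let $x$ be the vector with $\nu(x)=\tilde y$ and $\tau(x)=\tilde f$. Then $2t^3u-q=x+O(1/t)$ and $Rx=(T-I)\eta$. We also have $\dot\chi=\Sigma(p)u+O(|v|^2)$, $\dot w=f+O(|v|^2)$ and $\Sigma q=0$. Together these give
$$\dot{\tilde\chi}=K\tilde f+W(T-I)\eta+O(1/t),\qquad\dot{\tilde f}=-k_p\tilde\chi-k_v\tilde f+O(1/t),$$
$$\dot\eta_e=\frac{\alpha_i}{s_e}\Big[\big((T-I)\eta\big)_e+O(t^{-1/2})\Big].$$

If $\|\eta\|=t^{-1/3}$, each component attaining the norm decreases in size at a rate of order $t^{1/6}$. If $\|(\tilde\chi,\tilde f)\|=t^{-1/4}$, this norm decreases at a rate of order $t^{-1/4}$, because the forcing is $O(t^{-1/3})$. Both rates exceed those at which the bounds shrink.

So the solution exists and stays in $\mathcal B(t)$ for all $t\ge t_0$. In particular $h_e>0$, $p-p^*=O(1/t)$ and $2t^3u\to q$, uniformly as $t_0\to\infty$.

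**Step 4: the candidate solves (2).** Constraints along outgoing edges bind by construction. The vector $\hat u_i-u_i$ lies in the span of the outgoing directions and is close to $k_p(g_i-p_i^*)$, so its coefficients are positive.

Constraints along incoming edges are strict by (3), (P) and $2t^3u\to q$. For pairs not in contact at $p^*$, $\beta$ is close to a positive constant while $u$ is small. These constraints and the acceleration limits are therefore strict as well.

Thus the KKT conditions hold, and they persist at nearby states. The QP feedback equals the smooth candidate near the solution, so the solution stays in $\Omega$. ∎

### B Proof of Proposition 1

Consider a solution converging to $Z^*\in X$. The index $e$ now ranges over the undirected contacts of $Z^*$, and $a$ over its ends.

**Step 1: eventually both constraints of every contact bind.** Put $\xi=\dot s$, so that $A+\xi=Ah/s>0$ and $\beta-\xi\to0$. By Lemma 1,
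$$\dot\xi\ge(A+\xi)(-h^2-\xi/s), \tag{5}$$
with equality when both constraints bind. Since $h,s\to0$, at late times $\log(A+\xi)$ increases at rate at least 1 whenever $\xi\le-\epsilon$. Hence $\liminf\xi\ge0$. Also $\int_t^{t+1}\xi\to0$, so $\int_t^{t+1}|\xi|\to0$. There are therefore arbitrarily late times at which all $|\xi_e|<\epsilon$.

Suppose that all $|\xi_e|\le\epsilon$, with $\epsilon$ small and $t$ large. Consider the control that makes all contact constraints bind and gives each end its nominal tangential component. It is small, so the other constraints are strict. Its multipliers are close to the positive ones at $Z^*$. It therefore solves (2), and (5) is an equality.

Equality in (5) keeps all $|\xi_e|\le\epsilon$ from then on. It follows that $\xi\to0$, $h^{-2}=2t+\text{const}$ and $s/h\to1$. Moreover $\frac d{dt}|\xi|\le-c\sqrt t\,|\xi|$ whenever $|\xi|\ge2h^2s$, for some $c>0$. Thus $\xi=O(t^{-3/2})$ and $\dot d=O(t^{-2})$.

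**Step 2: the reduced equations.** The quantities $m_e$ and $\dot d_e$ determine the components of both velocities along $e$. So $v=\Lambda(p)(m,\dot d,w)$ for a smooth invertible matrix $\Lambda(p)$. Each pair $(d_e,\dot d_e)$ evolves autonomously by $\dot h=-h^3$, and
$$\dot m=Q_1(p,v),\qquad\dot\sigma=\Sigma(p)v,\qquad\dot w=-k_p\sigma-k_vw+Q_2(p,v), \tag{6}$$
where $Q_1$ and $Q_2$ are smooth and quadratic in $v$.

At $Z^*$, velocities with $m=\dot d=0$ move only the ends, and give $\dot\sigma=K_0w$. An end attached to a robot with two contacts contributes the eigenvalue $1-\lambda_a$ to $K_0$. An isolated pair contributes the block
$$\begin{pmatrix}1-\lambda_a&-\lambda_a\\-\lambda_b&1-\lambda_b\end{pmatrix},$$
which has the eigenvalue $1-\lambda_a-\lambda_b<-1$ by goal separation. So $K_0$ has a negative eigenvalue if some $\lambda_a>1$, and only positive eigenvalues if all $\lambda_a<1$.

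**Step 3: the case of a negative eigenvalue.** Complete $d$ to coordinates $(d,\theta)$ for $p$. Then $x=(\theta,m,w)$ obeys a smooth equation $\dot x=F(x,d,\dot d)$. Let $\kappa<0$ be an eigenvalue of $K_0$. The positive root of $z^2+k_vz+k_p\kappa$ is an eigenvalue of $D_xF$ at $Z^*$, with $m=0$ on its eigenvector.

Take two solutions that remain in a small convex neighborhood of $Z^*$ and have the same initial $(d,\dot d)$. These variables then agree for all time. Split the difference of the solutions into its unstable part $\delta^u$ and center-stable part $\delta^{cs}$. In adapted norms, for some $\rho>0$,
$$\tfrac d{dt}|\delta^u|\ge5\rho|\delta^u|-\rho|\delta^{cs}|,\qquad\tfrac d{dt}|\delta^{cs}|\le2\rho|\delta^{cs}|+\rho|\delta^u| .$$
If $|\delta^u|>|\delta^{cs}|$ initially, this persists and $\delta^u$ grows without bound, which is impossible. So for each $(d,\dot d)$, the states that remain in the neighborhood lie on a Lipschitz graph over the center-stable subspace. By Fubini's theorem they form a null set.

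**Step 4: the case of positive eigenvalues.** Put $\zeta=(\sigma,w)$, which is absent if there are no ends. By (6), in a suitable norm and at late times,
$$\tfrac d{dt}\|\zeta\|\le-c\|\zeta\|+C(|m|+t^{-2}). \tag{7}$$

We claim that $|m|=o(\|\zeta\|+t^{-2})$. Otherwise there are $\epsilon>0$ and arbitrarily late times $t_1$ with $\mu:=|m(t_1)|\ge\epsilon(\|\zeta(t_1)\|+t_1^{-2})$. While $|m-m(t_1)|\le\mu/2$, (7) gives $|v|\le C_\epsilon\mu$, and hence $|\dot m|\le C_\epsilon'\mu^2$. So this lasts for a time $c_\epsilon/\mu$.

Now let $M_e=n_e^*\cdot(p_i/\alpha_i+p_j/\alpha_j)$, where $n_e^*$ is the limiting direction. During that time $\dot M=m+o(\mu)$, so $M$ changes by at least $c_\epsilon/4$. This contradicts the convergence of $p$ and proves the claim. Inserting the claim in (7) yields $v=O(t^{-2})$.

Fix a small convex neighborhood of $Z^*$. Let $B_k$ be the set of states at time $k$ whose solution of the equations in Step 2 remains in this neighborhood, with $|v|\le t^{-3/2}$ for all $t\ge k$. Our solution lies in $B_k$ at time $k$ for all large integers $k$.

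Take two members of $B_k$ with the same $(p,\dot d,w)$, and write $\delta$ for differences. Then $\delta\dot d\equiv0$. Put $E=\int_k^\infty|\delta v|\,dt<\infty$, so that $|\delta p|\le E$. Since $\delta m\to0$ and $|\delta\dot m|\le C(t^{-3/2}|\delta v|+t^{-3}E)$,
$$\int_k^\infty|\delta m|\,dt\le\int_k^\infty t\,|\delta\dot m|\,dt\le Ck^{-1/2}E .$$
Next, $\delta\zeta(k)=0$, and (6) gives
$$\tfrac d{dt}\|\delta\zeta\|\le-c\|\delta\zeta\|+C\big(|\delta m|+t^{-3/2}|\delta v|+t^{-3/2}E\big).$$
So $\int_k^\infty\|\delta\zeta\|\,dt\le Ck^{-1/2}E$. Finally $|\delta v|\le C(|\delta m|+|\delta w|+t^{-3/2}E)$, whence $E\le Ck^{-1/2}E$.

The constants depend only on the neighborhood, so $E=0$ for large $k$. Thus on $B_k$ the variable $m$ is a function of $(p,\dot d,w)$. The set $B_k$ is Borel, so it is null by Fubini's theorem.

**Step 5: covering.** Partition $X$ by contact graph and by the two cases above, and cover each part by countably many of the neighborhoods used in Steps 3 and 4. Every solution converging to $X$ then lies, at some integer time, in one of countably many null sets. The flow in $\Omega$ is locally bi-Lipschitz, so the preimages of these sets are null. ∎
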